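# Riemannian Zeroth-Order Descent Can Cycle on Every Non-Harmonic Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean space, the mean of the symmetric two-point estimator is the gradient of a smoothed objective. Ma and Huang (2026) run this estimator on a geodesically incomplete manifold by passing to a complete conformal metric, which they call structure-preserving. We ask whether that metric can be chosen so that the method still descends some objective. We answer this for all Riemannian metrics in all dimensions $d\ge2$. If the manifold is harmonic, the mean is the gradient of a multiple of the ball average. Otherwise there is a single smooth objective whose mean dynamics has an attracting periodic orbit for every sufficiently small perturbation stepsize. The orbit does not shrink with the stepsize, and the stochastic iterates follow it forever with high probability. Consequently, a domain in $\mathbb R^d$, $d\ge3$, has a structure-preserving metric free of such cycles exactly when it is a round ball or all of $\mathbb R^d$. The proof uses a new characterization of harmonic manifolds by their volume density. We also give a non-symmetric two-point estimator whose mean is a gradient on every manifold, complete or not.

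## 1 Introduction

We consider minimizing a smooth function $f$ on a $d$-dimensional Riemannian manifold $(\mathcal M,g)$ from function values alone. The symmetric two-point estimator is

$$\widehat\nabla f(p;v)=\frac{f(\exp_p(\mu v))-f(\exp_p(-\mu v))}{2\mu}\,v,\tag{1}$$

where $\mu>0$ is the perturbation stepsize and $v$ has the rotation-invariant law on the unit sphere of $(T_p\mathcal M,g_p)$. With small learning rates, stochastic gradient descent (SGD) based on (1) tracks the *mean flow*

$$\dot p=-G_\mu f(p),\qquad G_\mu f(p):=d\,\mathbb E_v\widehat\nabla f(p;v)=\frac d\mu\,\mathbb E_v\big[f(\exp_p(\mu v))\,v\big].\tag{2}$$

### 1.1 Challenges in Interpreting the Mean Update

In $\mathbb R^d$ we have $G_\mu f=\nabla f_\mu$, where $f_\mu$ averages $f$ over balls of radius $\mu$ (Flaxman et al., 2005). So the bias of the estimator only changes which function is minimized. This fact underlies the analysis of nonsmooth objectives and the preference of zeroth-order methods for flat minima (Zhang et al., 2025).

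On a geodesically incomplete domain, such as the open simplex, the points queried in (1) may not exist. Ma and Huang (2026) therefore replace $g$ by a complete metric $hg$ with $h\ge1$. This keeps the stationary points of $f$, and they bound the mean-squared error of (1) in the new metric. **However**, an error bound does not say whether the bias is a gradient. Along a set of minimizers $\nabla f$ vanishes, so the bias alone drives the mean flow. This leads to the following question:

> ***Q:** Can the metric be chosen so that Riemannian zeroth-order descent still minimizes some function?*

### 1.2 Contributions

**Contribution 1 (Classification of All Metrics):** The mean of (1) is a gradient for all objectives and all small $\mu$ if and only if the manifold is harmonic (Theorem 2.3). On every other manifold, one fixed objective produces an attracting cycle for all small $\mu$. Such a flow is not a gradient flow for *any* function and *any* metric. The exact gradient identities on manifolds that we know of assume a homogeneous or symmetric space (Wang et al., 2023) and have no converse.

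**Contribution 2 (Consequences for Structure-Preserving Metrics):** For $d\ge3$, we show that every structure-preserving metric on a Euclidean domain has such cycles, unless the domain is a ball or $\mathbb R^d$ (Corollary 2.5). The cycles also trap the stochastic iterates (Theorem 2.6).

**Contribution 3 (Rigidity of the Volume Density):** The construction of cycles fails if the volume density splits into two factors, one for each endpoint. We prove that this happens only on harmonic manifolds (Theorem 2.2).

**Contribution 4 (An Estimator without Cycles):** Two function values suffice for an exact gradient identity on every manifold, once the symmetry of (1) is dropped (Proposition 2.7).

### 1.3 Applications

**Mesh Optimization.** Ma and Huang describe a mesh node by convex weights on its six neighbors. These weights fill an open five-dimensional simplex, so no conformal completion of this domain excludes cycles.

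**Covariance Matrix Estimation.** The same holds for the cone of positive definite $n\times n$ matrices, $n\ge2$, with the Frobenius metric. The affine-invariant metric does not help, because a symmetric space is harmonic only if it is flat or has rank one (Ledger, 1957). Grassmannians of rank at least two have cycles for the same reason.

## 2 Main Results

We first state the geometric rigidity theorem, then the classification, and then its consequences. Throughout, $\mathcal M$ is smooth, connected and without boundary, and $d\ge2$. We assume neither completeness nor curvature bounds. Notation and cited facts are collected in Appendix B.

### 2.1 Separable Volume Densities

For nearby points $p,q$ at distance $r=r(p,q)$, the *volume density* $\theta(p,q)$ is the Jacobian determinant of $\exp_p$ at $\exp_p^{-1}q$. The manifold is (locally) *harmonic* if $\theta$ depends only on $r$. Examples are flat spaces, rank-one symmetric spaces and the spaces of Damek and Ricci (1992). Harmonic manifolds are Einstein.

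**Definition 2.1.** The volume density is *separable* if there are $a_1,a_2,\ldots\in C^\infty(\mathcal M)$ such that, for every $K$,

$$\log\theta(p,q)=\sum_{i=1}^K r^{2i}\big(a_i(p)+a_i(q)\big)+O(r^{2K+2}).$$

Under this condition, $G_\mu f$ is a gradient in a conformally changed metric, to all orders in $\mu$. The next theorem shows that this extra freedom gives no new examples.

**Theorem 2.2.** *The volume density is separable if and only if $(\mathcal M,g)$ is harmonic.*

*Proof.* Commuting the Laplacians in $p$ and $q$ shows that the first nonconstant coefficient would have to be $a_{d/2}$. A nonlinear term of the same identity excludes this case. See Appendix C.2. ∎

### 2.2 Gradient Structure or Cycles

**Theorem 2.3.** *Let $(\mathcal M,g)$ be a Riemannian manifold.*

*(a) Suppose it is harmonic, and let $U$ be a relatively compact open set. For all small $\mu$ there is a constant $c_\mu>0$ such that $G_\mu f=c_\mu\nabla f_\mu$ on $U$ for every smooth $f$. Here $f_\mu(p)$ is the average of $f$ over the geodesic ball $B(p,\mu)$. In particular, (2) has no nonconstant periodic orbit in $U$.*

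*(b) Suppose it is not harmonic. Then there are an even integer $j\ge4$, constants $c,\mu_0>0$, and a smooth $f\ge0$ with the following properties. The function $f$ is constant outside a compact set, and its zero set is an embedded circle $\Gamma$. For every $0<\mu<\mu_0$:*

- *the flow (2) has a periodic orbit $\Gamma_\mu$ that attracts all of $\{f\le c\}$;*
- *$\Gamma_\mu$ converges to $\Gamma$ in $C^1$ as $\mu\to0$;*
- *$\|G_\mu f\|=\Theta(\mu^j)$ on $\Gamma_\mu$.*

*If $d\ge3$ and $g$ is not Einstein, one can take $j=4$.*

*Proof.* For (b), we choose the Taylor coefficients of $f$ normal to a small circle. One odd coefficient creates a net circulation around the circle. The even coefficients remove every lower-order drift that could stop the motion. See Appendix C.3. ∎

The objective in (b) does not depend on $\mu$, and all its derivatives are bounded. For each fixed $\mu$, the orbit survives small perturbations of $f$. So cycles occur for an open set of objectives, which includes Morse functions. The exponent $4$ is the smallest possible.

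**Proposition 2.4.** *Fix a smooth $f$ and a compact set. Every periodic orbit of (2) in that set has root-mean-square speed $O(\mu^4)$.*

The proof is in Appendix C.4.

### 2.3 Structure-Preserving Metrics

Let $g_E$ be the Euclidean metric on a connected open set $\Omega\subset\mathbb R^d$. The structure-preserving metrics of Ma and Huang are the complete metrics $hg_E$ with $h\ge1$. The inequality expresses their requirement that $\epsilon$-stationary points be preserved.

**Corollary 2.5.** *For $d\ge3$, the domain $\Omega$ has a harmonic structure-preserving metric if and only if it is a round ball or $\mathbb R^d$. On any other domain, Theorem 2.3(b) holds with $j=4$ for every structure-preserving metric. For $d=2$, every bounded domain has a harmonic structure-preserving metric.*

Thus the answer to Q is yes on a triangle and no on a tetrahedron. The proof is in Appendix C.5.

### 2.4 Non-Convergence of Zeroth-Order SGD

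Let $\mathrm{Ret}:T\mathcal M\to\mathcal M$ be a smooth retraction. With independent uniform directions $v_n$, consider

$$p_{n+1}=\mathrm{Ret}_{p_n}\big(-\eta_n\widehat\nabla f(p_n;v_n)\big).$$

**Theorem 2.6.** *In Theorem 2.3(b), let $\mu$ be small and $f(p_1)\le c/4$. Let $0<\eta_n\le1$, $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$. With probability at least $1-\mathsf C\sum\eta_n^2$, the set of limit points of $(p_n)$ is the whole circle $\Gamma_\mu$. The constant $\mathsf C$ does not depend on $(\eta_n)$.*

On this event the iterates do not converge, and their mean update direction stays bounded away from zero. The proof is in Appendix C.6.

### 2.5 A Two-Point Estimator with an Exact Gradient Mean

Choose a smooth radius $\varrho(p)>0$ smaller than the injectivity radius at $p$. On an incomplete manifold it may tend to zero near the missing boundary. Write $B=B(p,\varrho(p))$, and let $f_\varrho(p)$ be the average of $f$ over $B$.

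**Proposition 2.7.** *Draw $q=\exp_p(\varrho(p)v)$ uniformly by area on $\partial B$, and independently draw $q'$ uniformly by volume in $B$. Then*

$$\mathbb E\Big[\frac{\operatorname{area}\partial B}{\operatorname{vol}B}\,\big(f(q)-f(q')\big)\big(v+\nabla\varrho(p)\big)\Big]=\nabla f_\varrho(p).$$

*Proof.* Apply Lemma C.1 to $f$ and to $1$, and use the quotient rule. ∎

On a Euclidean domain the prefactor is $d/\varrho(p)$, both samples are elementary, and no change of metric is needed.

## 3 An Explicit Example

Let $\mathcal M=\mathbb S^2\times\mathbb S^1$ with unit radii. The equator times $\mathbb S^1$ is a flat torus; let $\Gamma$ be its diagonal. Let $e$ and $z$ be the unit vectors along the equator and along $\mathbb S^1$, so that $\dot\Gamma=(e+z)/\sqrt2$. Take Fermi coordinates $(t,y_1,y_2)$ around $\Gamma$, with $y_1$ in the direction $(e-z)/\sqrt2$. Near $\Gamma$, set

$$f=\tfrac12|y|^2+y_1|y|^2 .$$

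The mean flow circles near $\Gamma$ with speed $\frac4{525}\mu^4+o(\mu^4)$.

To see this, use the drift $\omega$ of Appendix C.3. It is independent of $t$ by translation symmetry. For $\frac12|y|^2$ it vanishes, because $(t,y)\mapsto(-t,-y)$ is an isometry. Now apply (13) with $P=-\mathrm{Ric}(v,v)/6$. The fourth and sixth moments of the sphere show that a term $\langle\beta,y\rangle|y|^2$ contributes

$$-\frac{2(d+1)}{3(d+2)^2(d+4)}\,\mathrm{Ric}(\dot\Gamma,\beta)\,\mu^4$$

to $\omega$ at leading order. Here $d=3$ and $\mathrm{Ric}(\dot\Gamma,\beta)=\frac12$.

## 4 Conclusion

The symmetric two-point method descends a smoothed objective exactly on harmonic manifolds. On all others it can cycle, however small the perturbation stepsize is. In dimension at least three, completing a bounded domain conformally therefore destroys the gradient structure unless the domain is a ball. Changing the estimator instead of the metric keeps it.

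# Appendix

## A Related Literature

### A.1 Riemannian Zeroth-Order Gradient Estimators

**Error bounds.** Li et al. (2023), Wang et al. (2021) and Ma and Huang (2026) bound the distance between an estimator and the true gradient. Our cycles are consistent with these bounds.

**Wang et al. (2023).** This is the closest earlier work. It samples geodesic spheres by area and obtains the gradient of the ball average, with one point on homogeneous spaces and with two antipodal points on symmetric spaces. The recent account in *Riemannian Online Learning* (2026) keeps these hypotheses. Lemma C.1 is the transport formula behind such identities, and Proposition 2.7 is an elementary extension that removes the hypotheses. Sampling by area agrees with the sampling in (1) only on harmonic manifolds.

**Sahinoglu et al. (2025).** This work describes the mean of (1) as the gradient of a tangent-space smoothing. That holds for the pullback $f\circ\exp_p$ with $p$ frozen. By Theorem 2.3, it cannot hold in general as an identity between vector fields on $\mathcal M$. We make no claim about their rates.

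**Zhang et al. (2025).** In Euclidean space, the bias of order $\mu^2$ moves iterates along the minimizers toward small Hessian trace. We make that drift vanish and study the later terms, which need not be gradients.

### A.2 Harmonic Manifolds

Harmonic manifolds are characterized by the mean value property (Willmore, 1950) and by volumes of tubes (Csikós and Horváth, 2017). Like Csikós and Horváth, we examine the first nonconstant Taylor coefficient of $\theta$.

If $\theta(p,q)$ depends only on $r$ and $p$, its symmetry forces harmonicity; see Szabó (1990). A separable density is already symmetric, so that argument gives nothing here. The exceptional coefficient $a_{d/2}$ reflects two classical exceptions. Schur's lemma fails for $d=2$, and its analogue for $|R|^2$ fails for $d=4$ (Besse, 1978; Gray and Willmore, 1982).

## B Preliminaries

**Volume Density.** Put $\ell=\log\theta$, $\sigma=r^2/2$ and $R_w=R(\cdot,w)w$. Facts (F1) and (F2) are in Besse (1978, Chapter 6). Fact (F3) is the van Vleck formula (Poisson et al., 2011), and (F4) is due to DeTurck and Kazdan (1981).

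- **(F1)** Near the diagonal, $\theta$ is smooth and symmetric. Geodesic spheres have area element $r^{d-1}\theta\,dv$, and $\Delta_qr=(d-1)/r+\langle\nabla_q\ell,\nabla_qr\rangle$.
- **(F2)** $\ell(p,\exp_pw)=-\frac16\mathrm{Ric}(w,w)+O(|w|^3)$. If $\mathrm{Ric}=\lambda g$ with $\lambda$ constant, the expansion is $-\frac\lambda6|w|^2-\frac1{180}\operatorname{tr}R_w^2+O(|w|^5)$.
- **(F3)** In coordinates, $\det(-\partial_p\partial_q\sigma)=\theta^{-1}\sqrt{\det g_p\,\det g_q}$.
- **(F4)** For $d\ge3$, Einstein metrics are real analytic in normal coordinates.

**Dynamics.**

- **(F5)** Suppose a vector field vanishes on an embedded circle, and the transverse eigenvalues of its linearization are negative. Then every $C^1$-close field has a $C^1$-close invariant circle, which uniformly attracts a fixed neighborhood (Fenichel, 1971; Hirsch et al., 1977).
- **(F6)** Let $x_{n+1}=x_n+\eta_n(Z(x_n)+U_n+o(1))$, where $Z$ is a smooth vector field and the $U_n$ are bounded martingale differences. Let $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$. On the event that $(x_n)$ stays in a compact set, its limit set is almost surely a compact invariant set of $Z$ (Benaïm, 1999, Sections 4–5).

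**Midpoint Calculus.** Write $p=\exp_x(-w/2)$, $q=\exp_x(w/2)$ and $s=|w|^2=r^2$. We identify a smooth function of $(p,q)$ with its formal Taylor series in $w$. *Degree* means degree in $w$.

Let $X$ be the geodesic spray. It is a derivation that raises degree by one, and $Xs=0$. For $F\in C^\infty(\mathcal M)$,

$$X^iF=\nabla^iF(w,\ldots,w),\qquad F(q)=e^{X/2}F,\qquad F(p)=e^{-X/2}F.$$

We write $\equiv$ for congruence modulo $s$, which $X$ preserves. At each point, $\mathbb R[w]/(s)$ is an integral domain. If $\Delta_w$ is the Laplacian in $w$, the Ricci identity gives

$$\Delta_wX^3F=2\langle3\nabla\Delta F+2\,\mathrm{Ric}\,\nabla F,\,w\rangle.\tag{3}$$

If the density is separable, the $a_i$ are determined by the local geometry. For $d\ge3$, (F2) and Schur's lemma then give a constant $\lambda$ with

$$\mathrm{Ric}=\lambda g,\qquad a_1=-\lambda/12,\qquad\operatorname{tr}R_w^2=-360\,a_2s^2.\tag{4}$$

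## C Proofs of the Main Results

### C.1 Supporting Lemmas

**Lemma C.1.** *Let $\varphi$ be smooth, and let $B=B(p,\varrho(p))$ and $q=\exp_p(\varrho(p)v)$ be as in Section 2.5. Then*

$$\nabla_p\int_B\varphi=\int_{\partial B}\varphi(q)\,\big(v+\nabla\varrho(p)\big)\,d\mathrm{area}(q).$$

*Proof.* We have $\nabla_pr=-v$ and $|\nabla_qr|=1$. So when $p$ moves with velocity $\dot p$, the boundary $\{r=\varrho\}$ moves with outward normal speed $\langle v+\nabla\varrho,\dot p\rangle$. ∎

In the next lemma, a prime differentiates the explicit variable $r$. The operators $\nabla$ and $\Delta$ without subscripts act on the coefficients of a series in $r$.

**Lemma C.2.** *Suppose the density is separable and $a_1,\ldots,a_{e-1}$ are constant. Define the formal series*

$$A=\sum_{i\ge e}r^{2i}a_i,\qquad b=A',\qquad\kappa=\frac{d-1}r+\sum_{i<e}4i\,a_ir^{2i-1},$$

$$C=b'-\kappa b-b^2,\qquad D=r\big(\Delta b-\langle\nabla A,\nabla b\rangle\big).$$

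*Then*

$$XC+\tanh(X/2)\,D=-X\operatorname{sech}(X/2)\big[(\sinh(X/2)\,b)^2\big].\tag{5}$$

*Proof.* We may differentiate termwise, since truncating the series leaves smooth errors that vanish to arbitrarily high order on the diagonal. Put

$$m=\kappa+b(p)+b(q),\qquad\xi_p=\langle\nabla A(p),\nabla_pr\rangle,\qquad\xi_q=\langle\nabla A(q),\nabla_qr\rangle.$$

By (F1), $\Delta_qr=m+\xi_q$ and $\Delta_pr=m+\xi_p$. The chain rule gives

$$\Delta_pm=m''+m'(m+\xi_p)+2\xi_p''+\Delta b(p).$$

For a vector field $Z$ acting on $q$, we have $\Delta_p(Zr)=Z\Delta_pr$ and $\langle\nabla_pr,\nabla_p(Zr)\rangle=\frac12Z|\nabla_pr|^2=0$. Hence

$$\Delta_p\xi_q=\xi_q''+\xi_q'(m+\xi_p)+(m'+\xi_p')\xi_q+\langle\nabla A,\nabla b\rangle(q)+\nabla_p\nabla_qr\big(\nabla A(p),\nabla A(q)\big).$$

The sum of these two expressions is $\Delta_p\Delta_qr$, which is symmetric in $p$ and $q$. Exchange $p$ and $q$, subtract, and multiply by $r$:

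$$D(q)-D(p)+r(\xi_q''-\xi_p'')-mr(\xi_q'-\xi_p')=0.$$

Now $r(\xi_q'-\xi_p')=X[b(p)+b(q)]$ and $r(\xi_q''-\xi_p'')=X[b'(p)+b'(q)]$. The identity becomes

$$D(q)-D(p)+X[C(p)+C(q)]+\tfrac12X\big[(b(q)-b(p))^2\big]=0.$$

Expand at the midpoint and apply $\frac12\operatorname{sech}(X/2)$. ∎

**Lemma C.3.** *Suppose the density is separable and $d\ge4$. Let*

$$\mathcal N=\{F\in C^\infty(\mathcal M):X^3F\equiv0\},\qquad T=\frac{3\Delta+2\lambda}{d+2}.$$

*Every $F\in\mathcal N$ satisfies $X^3F=sXTF$. If $d>4$, then $TF\in\mathcal N$. If $d=4$, then $da_2\wedge dF=0$.*

*Proof.* Write $X^3F=s\beta$ with $\beta$ linear in $w$. Since $\Delta_w(s\beta)=2(d+2)\beta$, equation (3) gives $\beta=Xu$, where $u=TF$.

Let $(\sigma^{ia})$ be the inverse of the matrix $(\partial_{p^a}\partial_{q^i}\sigma)$, and put $\square=\sigma^{ia}\partial_{p^a}\partial_{q^i}$. This operator annihilates functions of $p$ alone and functions of $q$ alone. Its part that lowers degree by two is $\Delta_w$. Differentiating $|\nabla_p\sigma|^2=|\nabla_q\sigma|^2=2\sigma$ shows that

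$$\square(\sigma\rho)=(d+E)\rho+\sigma\square\rho,\qquad E=\nabla_p\sigma\cdot\nabla_p+\nabla_q\sigma\cdot\nabla_q.$$

The field $E$ fixes the midpoint and multiplies a term of degree $i$ by $2i$.

Let $V=(-\nabla F(p),\nabla F(q))$. Its flow moves $p$ and $q$ separately, and both sides of (F3) transform as densities under such maps. The logarithmic derivative of (F3) along this flow is

$$\square(V\sigma)=\Delta F(q)-\Delta F(p)-V\ell.\tag{6}$$

Since $X^3F=2\sigma Xu$, we have

$$V\sigma=2\cosh(X/2)XF=2\big(F(q)-F(p)\big)+\sigma\rho,$$

where, up to terms of degree at least five,

$$\rho=\frac{Xu}3+\frac{X^3u}{120}=\frac{u(q)-u(p)}3-\frac{X^3u}{180}.$$

By (3), the degree-one part of $\square\rho$ is $-(d+2)XTu/90$. By separability, the degree-three part of $V\ell$ is $a_1sXu+16a_2sXF$. Substituting $\Delta F=\frac{d+2}3u-\frac{2\lambda}3F$, the degree-three part of (6) reads

$$\frac{d+6}{120}X^3u-\frac{d+2}{180}sXTu=\frac{d+2}{72}X^3u+\frac\lambda{18}sXu-16a_2sXF.$$

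Equivalently,

$$(d-4)X^3u=s\big[2880\,a_2XF-(d+2)XTu-10\lambda Xu\big].$$

For $d>4$ this gives $u\in\mathcal N$. For $d=4$ it says that $a_2\,dF$ is exact. ∎

For a uniform $v\in\mathbb S^{d-1}$, write $v=(v_0,v')$. For a polynomial $h$ on $\mathbb R^{d-1}$, put $\Pi h(y)=d\langle\mathbb E[h(v')v'],y\rangle$. This is the orthogonal projection onto linear functions in $L^2$ of the law of $v'$.

**Lemma C.4.** *Let $P$ be a homogeneous polynomial of even degree that is not constant on $\mathbb S^{d-1}$. In suitable orthonormal coordinates, there is a homogeneous polynomial $h$ of odd degree $m\ge3$ with*

$$\mathbb E\big[(h-\Pi h)(v')\,P(v)\,v_0\big]\ne0.$$

*Proof.* Reflections generate $O(d)$, so some reflection does not preserve $P$. Choose coordinates in which it is $v_0\mapsto-v_0$. The part of $P$ that is odd in $v_0$ has the form $v_0U(v_0^2,v')$. Put

$$H(y)=(1-|y|^2)\,U(1-|y|^2,y).$$

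This polynomial is odd, nonzero and not linear. For every function $\varphi$ we have $\mathbb E[\varphi(v')Pv_0]=\mathbb E[\varphi(v')H(v')]$. So $h=H$ gives the value $\mathbb E[(H-\Pi H)^2]>0$. Some homogeneous component of $H$ therefore gives a nonzero value, and the linear component gives zero. ∎

### C.2 Proof of Theorem 2.2

A harmonic manifold has a separable density with constant $a_i$. Conversely, assume the density is separable.

**Step 1: Dimension two.** Put $a=\sum r^{2i}a_i$, $b=a'$ and $J=r\theta=re^{a(p)+a(q)}$. In polar coordinates at $p$, the metric is $dr^2+J^2d\vartheta^2$. Let $Y$ be the unit normal along the ray $\vartheta=0$, pointing toward increasing $\vartheta$. Then $Y_pr=-\sin\vartheta$. On that ray,

$$\Delta_q(Y_pr)=J^{-1}Ya(q),\qquad Y_p(\Delta_qr)=Yb(p)-J^{-1}Ya(q),$$

where the second formula uses (F1). The two expressions are equal. Hence the one-forms

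$$\xi=re^a\,db,\qquad\zeta=2e^{-a}\,da$$

satisfy $\xi(Y)|_p=\zeta(Y)|_q$. That is, $\xi(Y)=e^{r\partial}\zeta(Y)$, where $\partial$ is the arclength derivative along the geodesic.

Both forms are even in $r$, so $\sinh(r\partial)\zeta(Y)=0$. Thus $\partial\zeta(Y)=0$ along every geodesic, and $\xi=\zeta$.

The first conclusion says that every coefficient of $e^{-a}$ has Hessian proportional to $g$. The second gives $a_2=-a_1^2+\text{const}$ at order $r^4$. So the coefficients of $r^2$ and $r^4$ in $e^{-a}$ are $-a_1$ and $\frac32a_1^2+\text{const}$. Comparing their Hessians shows that $da_1\otimes da_1$ is proportional to $g$, so $da_1=0$. By (F2) the curvature is constant, and the surface is harmonic.

**Step 2: The first nonconstant coefficient.** Let $d\ge3$. By (4) and (F4), it suffices to show that all $a_i$ are constant. Suppose $a_e$ is the first one that is not.

The part of (5) of degree $2e-1$ is $2e(2e-d)s^{e-1}Xa_e=0$. Hence $d=2e$, which settles odd dimensions. Write

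$$b=r^{d-1}\sum_{j\ge0}s^j\psi_j,\qquad C=s^e\sum_{j\ge0}s^jC_j,\qquad D=s^e\sum_{j\ge0}s^jD_j.$$

The function $\psi:=\psi_0=2e\,a_e$ is nonconstant. The definitions of $C$ and $D$ give

$$\begin{aligned}&D_j=\Delta\psi_j&&(j\le e-1),\\&C_j-2(j+1)\psi_{j+1}\in\operatorname{span}_{\mathbb R}(\psi_0,\ldots,\psi_j)&&(j\le e-2).\end{aligned}\tag{7}$$

Expand

$$\tanh(X/2)=\sum_i\tau_iX^{2i+1}=\frac X2-\frac{X^3}{24}+\frac{X^5}{240}-\frac{17X^7}{40320}+\cdots.$$

After division by $s^e$, the part of (5) of degree $2j+1$ is

$$s^jXC_j+\sum_{i=0}^j\tau_is^{j-i}X^{2i+1}D_{j-i}=\begin{cases}0,&j<e,\\-\frac12s^{e-1}X\psi\,X^2\psi,&j=e.\end{cases}\tag{8}$$

We will find a nonempty open subset of $\{d\psi\ne0\}$ on which the curvature is constant. All $a_i$ are constant on such a set, so this is a contradiction.

**Step 3: Even dimensions $d\ge6$.** By Lemma C.3, $\Delta\mathcal N\subset\mathcal N$, and $X^{2i+1}F=s^iXT^iF$ for $F\in\mathcal N$.

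Apply (8) successively for $j=1,\ldots,e-1$. Each time, all terms other than $s^{j-1}X^3D_{j-1}$ are divisible by $s^j$. Hence $D_0,\ldots,D_{e-2}\in\mathcal N$.

For $j\le e-2$, equation (8) now reads $XC_j=-X\sum_i\tau_iT^iD_{j-i}$, so $C_j\in\mathcal N$. Applying $\Delta$ to the second line of (7) with $j=e-2$ gives $D_{e-1}\in\mathcal N$.

The left side of (8) for $j=e$ is therefore divisible by $s^e$. So $X\psi\,X^2\psi\equiv0$, and $\nabla^2\psi$ is proportional to $g$ wherever $d\psi\ne0$.

On that set put $\nu=\nabla\psi/|\nabla\psi|$. The Ricci identity shows that $R_\nu$ is scalar on $\nu^\perp$, so $\operatorname{tr}R_\nu^2=\lambda^2/(d-1)$. By (4), the same value holds for every unit vector $v$. This is the equality case of Cauchy–Schwarz for $R_v$ on $v^\perp$. Hence all sectional curvatures equal $\lambda/(d-1)$.

**Step 4: Dimension four.** Put $F=D_0=\Delta\psi$ and $u=TF=\frac12\Delta F+\frac\lambda3F$. Equation (8) with $j=0,1$ gives $C_0=-F/2+\text{const}$ and $F\in\mathcal N$. By (7), $D_1+u/2$ is a constant multiple of $F$. Thus

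$$X^3F=sXu,\qquad X^3D_1\equiv-\tfrac12X^3u.$$

Write $y_i=X^i\psi$. Divide (5) by $s^3$ and reduce modulo $s$. The parts of degree three and five are

$$\Big(\frac1{240}+\frac1{48}\Big)X^3u\equiv-\frac14X(y_1^2),$$

$$-\Big(\frac{17}{40320}+\frac1{480}\Big)X^5u\equiv-\frac1{48}X(y_1y_3)+\frac1{32}X^3(y_1^2).$$

The first gives $X^3u\equiv-10X(y_1^2)$. Substituting it into the second gives $84X(y_1y_3)\equiv25X^3(y_1^2)$. Therefore

$$X^3u\equiv-20y_1y_2,\qquad17y_1y_4\equiv33y_2y_3.\tag{9}$$

By Lemma C.3, $F=\Psi(\psi)$ on a small open set where $d\psi\ne0$. We claim that the level sets of $\psi$ are totally umbilic on some open subset.

If $\Psi$ is affine, then $\Delta F$ is a constant multiple of $\Delta\psi=F$. So $X^3u\equiv0$, and (9) gives $y_2\equiv0$. The claim follows.

Otherwise, shrink the set so that $\psi=\Phi(F)$ with $\Phi'\Phi''\ne0$. Put $F_i=X^iF$. Since $F_3\equiv0$,

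$$\begin{aligned}y_1&=\Phi'F_1,&y_2&=\Phi''F_1^2+\Phi'F_2,\\y_3&\equiv\Phi'''F_1^3+3\Phi''F_1F_2,&y_4&\equiv\Phi''''F_1^4+6\Phi'''F_1^2F_2+3\Phi''F_2^2.\end{aligned}$$

Insert these into the second congruence of (9) and cancel $F_1$. We obtain $48\Phi'\Phi''F_2^2\equiv F_1^2H$ for some polynomial $H$. So $\nabla^2F(w,w)=0$ for all complex null vectors $w\perp\nabla F$. Hence $\nabla^2F$ is proportional to $g$ on $(\nabla F)^\perp$, which proves the claim.

Let $\nu$ be the unit normal of these level sets and $\gamma$ their principal curvature. The traced Codazzi equation and the Einstein condition make $\gamma$ locally constant on each level set. The full Codazzi equation then gives $\langle R(Z_1,Z_2)Z_3,\nu\rangle=0$ for tangent vectors $Z_i$.

Choose an orthonormal eigenbasis $e_1,e_2,e_3$ of $R_\nu$ on $\nu^\perp$, with eigenvalues $K_i$. Each $\nu\wedge e_i$ is then an eigenvector of the curvature operator. On an Einstein four-manifold this operator commutes with the Hodge star, so $*(\nu\wedge e_i)$ also has eigenvalue $K_i$.

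For $v=(\nu+e_1)/\sqrt2$, the eigenvalues of $R_v$ on $v^\perp$ are therefore $K_1$, $\frac{K_2+K_3}2$ and $\frac{K_2+K_3}2$. By (4), $\operatorname{tr}R_v^2=\operatorname{tr}R_\nu^2$, which forces $K_2=K_3$. Likewise $K_1=K_2$. So the curvature is constant. ∎

### C.3 Proof of Theorem 2.3

For (a), Lemma C.1 and (F1) give

$$\nabla_p\int_{B(p,\mu)}f=|\mathbb S^{d-1}|\,\mu^{d-1}\,\mathbb E[f(q)\theta(p,q)v],\qquad q=\exp_p(\mu v).$$

On a harmonic manifold, $\theta(p,q)$ and $\operatorname{vol}B(p,\mu)$ depend only on $\mu$. Comparing with (2) proves (a).

We turn to (b). In Steps 1–4 all quantities are smooth in $\mu$ near $0$. So $O(\mu^i)$ means a smooth multiple of $\mu^i$, and such estimates may be differentiated in the other variables.

**Step 1: Isolating the non-gradient part.** Try to choose $a_1,a_2,\ldots$ successively as in Definition 2.1. By the symmetry of $\theta$, each remainder is even in $w$. By Theorem 2.2, the process stops. So there are an even $k\ge2$ and $a=\sum_{2i<k}r^{2i}a_i$ such that

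$$\ell(p,q)-a(r,p)-a(r,q)=P(w)+O(r^{k+1}).$$

Here $P$ is homogeneous of degree $k$, and it is nonconstant on the unit sphere at some point $p_0$.

Put $\alpha=e^{-a(\mu,\cdot)}$. For $q=\exp_p(\mu v)$ we can write

$$\alpha(p)\alpha(q)\theta(p,q)=1+\mu^kQ(\mu,p,v),\qquad Q|_{\mu=0}=P.$$

Let $\mathbb B^d$ be the Euclidean unit ball and define

$$Sf(p)=\frac1{|\mathbb B^d|\mu^d}\int_{B(p,\mu)}\alpha f.$$

Lemma C.1 gives the exact identity

$$G_\mu f=\alpha\nabla Sf-d\,\mu^{k-1}\,\mathbb E[f(q)\,Q\,v].\tag{10}$$

The quantities $\alpha$, $Sf$ and $G_\mu f$ extend to smooth even functions of $\mu$. At $\mu=0$ they equal $1$, $f$ and $\nabla f$.

**Step 2: The drift along a circle.** Apply Lemma C.4 at $p_0$. Inside a coordinate ball, choose an embedded circle $\Gamma$ through $p_0$ that is tangent to the $v_0$-axis there. Its normal bundle is trivial.

Take Fermi coordinates $(t,y)$, with $t$ the arclength and $y\in\mathbb R^{d-1}$. Write $v=(v_0,v')$ in an orthonormal frame that agrees with the coordinate frame on $\Gamma$. We consider objectives

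$$f=\tfrac12|y|^2+\sum_{i\ge3}f_i(t,y),$$

where the sum is finite and $f_i$ is a homogeneous polynomial of degree $i$ in $y$.

At $\mu=0$ and $y=0$, the normal components of $G_\mu f$ vanish, and their $y$-derivative is the identity. By the implicit function theorem, their zero set near $\Gamma$ is a curve $\gamma(t)=(t,Y(t,\mu))$. The function $Y$ is even in $\mu$, so $Y=O(\mu^2)$. Define the *drift* and the *circulation* by

$$\omega(t,\mu)=\alpha^{-1}\langle G_\mu f,\dot\gamma\rangle\big|_{\gamma(t)},\qquad I(\mu)=\oint\omega\,dt.$$

Both are even in $\mu$. If $\omega(\cdot,\mu)$ has no zero, then $G_\mu f$ has no zero near $\Gamma$. By (10),

$$\omega=\partial_t\big[Sf(\gamma)\big]-\mu^{k-1}\mathcal R,\qquad\mathcal R=\frac d\alpha\,\mathbb E\big[f(q)\,Q\,\langle v,\dot\gamma\rangle\big].\tag{11}$$

For a base point with $y=O(\mu^2)$, the point $q$ has coordinates $(t+O(\mu),\,\mu v'+O(\mu^2))$. So $f(q)=O(\mu^2)$ and $\mathcal R=O(\mu^2)$. Also $Sf(\gamma)=c_0\mu^2+O(\mu^3)$ with $c_0$ independent of $t$. Hence $\omega=O(\mu^3)$, and by evenness $\omega=O(\mu^4)$.

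**Step 3: Adding one homogeneous term.** Replace $f$ by $f+h$, where $h(t,y)$ is homogeneous of degree $i\ge3$ in $y$. Write $\delta$ for the resulting changes. Let $\bar h(t)$ be the average of $h(t,w')$ over $w=(w_0,w')\in\mathbb B^d$. We claim that

$$\delta\omega=\mu^i\,\partial_t\bar h+O(\mu^{i+1}),\tag{12}$$

$$\delta I=-d\,\mu^{k+i-1}\oint\mathbb E\big[(h-\Pi h)(t,v')\,P(v)\,v_0\big]\,dt+O(\mu^{k+i}).\tag{13}$$

All base points below have $y=O(\mu^2)$. There $h(q)=\mu^ih(t,v')+O(\mu^{i+1})$. The $y$-derivative of the normal components of $G_\mu(f+h)$ is the identity plus $O(\mu^2)$. Therefore

$$\delta Y=-d\,\mu^{i-1}\,\mathbb E[h(t,v')v']+O(\mu^i).$$

Since $\nabla Sf=O(\mu^2)$ at these points,

$$\delta[Sf(\gamma)]=\mu^i\bar h+O(\mu^{i+1}).$$

The derivative of $f(q)$ in the $y$-coordinate of the base point is $\mu v'+O(\mu^2)$. So

$$\delta[f(q)]=\mu^ih(t,v')+\mu\langle v',\delta Y\rangle+O(\mu^{i+1})=\mu^i(h-\Pi h)(t,v')+O(\mu^{i+1}).$$

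The remaining factor $\alpha^{-1}Q\langle v,\dot\gamma\rangle$ in $\mathcal R$ equals $Pv_0+O(\mu)$. It changes by $O(\mu^{i-1})$, and this change is multiplied by $f(q)=O(\mu^2)$. Thus

$$\delta\mathcal R=d\,\mu^i\,\mathbb E[(h-\Pi h)Pv_0]+O(\mu^{i+1}).$$

Substituting into (11) gives (12), because $k\ge2$. It also gives (13), because the $t$-derivative in (11) integrates to zero.

**Step 4: Choosing the coefficients.** Suppose $\omega=\mu^j\omega_j(t)+O(\mu^{j+2})$ with $j\ge4$ even. By (12), adding $\chi(t)|y|^j$ changes $\omega_j$ by a fixed positive multiple of $\chi'$. So we can make $\omega_j$ equal to its mean value. If that mean is nonzero, we stop. Otherwise $\omega=O(\mu^{j+2})$, and we continue with $j+2$.

Start from $\frac12|y|^2$ and $j=4$. One extra term forces the procedure to stop. Take the polynomial of odd degree $m$ from Lemma C.4, and multiply it by a bump function in $t$ concentrated near $p_0$. For the resulting $h$, the integral in (13) is nonzero.

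Suppose the procedure reaches $j=m+1$. Before treating that order, add either $0$ or $h$, so that the coefficient of $\mu^{k+m-1}$ in $I$ is nonzero. By (12) and evenness, we still have $\omega=O(\mu^{m+1})$. All later terms have degree at least $m+1$, so by (13) they leave this coefficient of $I$ unchanged.

The procedure therefore stops at some $j\le k+m-1$, with

$$\omega=\omega_*\mu^j+O(\mu^{j+2}),\qquad\omega_*\ne0\text{ constant}.$$

If $d\ge3$ and $g$ is not Einstein, then $k=2$ by (F2). The polynomial $H$ of Lemma C.4 is then cubic, so $m=3$ and $j=4$.

**Step 5: The periodic orbit.** Use a cutoff to extend $f$ so that it is positive off $\Gamma$ and constant outside a tube. By (F5), the flow (2) has an invariant circle $\Gamma_\mu$ that tends to $\Gamma$ in $C^1$. It attracts $\{f\le c\}$ for a small fixed $c$. By Step 4 it contains no zero of $G_\mu f$, so it is a periodic orbit.

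Let $G_0$ and $G'$ be the tangential and normal components of $G_\mu f$. At a point $(t,y)$ of $\Gamma_\mu$, tangency to $\Gamma_\mu$ gives $|G'|=o(1)|G_0|$. Moreover,

$$|G_0(t,y)-G_0(\gamma(t))|\lesssim|y-Y(t,\mu)|\lesssim|G'(t,y)|.$$

Hence the speed on $\Gamma_\mu$ is $(|\omega_*|+o(1))\mu^j$. ∎

### C.4 Proof of Proposition 2.4

Taylor expansion, the fourth moments of $v$, and (3) give

$$G_\mu f=\nabla f+\frac{\mu^2}{6(d+2)}\big(3\nabla\Delta f+2\,\mathrm{Ric}\,\nabla f\big)+O(\mu^4).$$

Thus $G_\mu f=L\nabla F+O(\mu^4)$, where

$$L=\mathrm{Id}+\frac{\mu^2\,\mathrm{Ric}}{3(d+2)},\qquad F=f+\frac{\mu^2\Delta f}{2(d+2)}.$$

Over one period of a closed orbit, the time integral of $\langle\nabla F,G_\mu f\rangle$ vanishes. Since $L$ is close to the identity, this gives $\int\|G_\mu f\|^2\lesssim\mu^4\int\|G_\mu f\|$. The claim follows by Cauchy–Schwarz. ∎

### C.5 Proof of Corollary 2.5

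Let $d\ge3$, and suppose $hg_E$ is complete and Einstein. Being conformally flat, it has constant curvature. Its universal cover is therefore conformal to $\mathbb S^d$, $\mathbb R^d$ or a ball.

By Liouville's theorem, the covering map onto $\Omega$ is the restriction of a Möbius transformation, and so it is injective. Hence $\Omega$ is $\mathbb R^d$, a ball or a half-space. On a half-space, $h$ is a constant multiple of $\operatorname{dist}(\cdot,\partial\Omega)^{-2}$, which violates $h\ge1$.

So on any domain other than a ball or $\mathbb R^d$, no structure-preserving metric is Einstein. Theorem 2.3(b) then applies with $j=4$. Conversely, $g_E$ on $\mathbb R^d$ and a large multiple of the Poincaré metric on a ball are harmonic and structure-preserving.

A bounded planar domain has a complete conformal metric of curvature $-1$. By the Schwarz–Pick lemma, it dominates the Poincaré metric of an enclosing disc. A constant multiple of it therefore has $h\ge1$. ∎

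### C.6 Proof of Theorem 2.6

The constant $c$ was chosen small, so $\nabla f\ne0$ on $\{0<f\le c\}$. For small $\mu$ we then have $\langle\nabla f,G_\mu f\rangle>0$ on $\{c/4\le f\le c\}$.

Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $[0,c/4]$ and to $1$ on $[c,\infty)$. While $f(p_n)\le c$, Taylor expansion gives

$$\mathbb E[\zeta(f(p_{n+1}))\mid p_n]\le\zeta(f(p_n))+\mathsf C\eta_n^2.$$

Stopping at the first exit from $\{f\le c\}$ shows that an exit has probability at most $\mathsf C\sum\eta_n^2$.

The set $\{f\le c\}$ lies in one chart. There the iteration has the form in (F6), with $Z=-G_\mu f/d$. So if no exit occurs, the limit set is almost surely a nonempty compact invariant subset of $\{f\le c\}$. Uniform attraction places it inside $\Gamma_\mu$. Since $\Gamma_\mu$ is a single orbit, the two sets are equal. ∎

## D Limitations and Future Work

The cycles are slow and stay close to the global minimizers. They rule out a surrogate objective and convergence of the iterates at fixed $\mu$. They do not contradict guarantees of approximate stationarity.

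Our classification concerns queries made with the exponential map. Queries made with a retraction, as in the experiments of Ma and Huang, give a different mean field that we have not classified. We also treat only small $\mu$, and we do not know whether a non-harmonic manifold can have an exact gradient identity at one larger radius. Finally, Proposition 2.7 is an identity for the mean, and we have not derived query complexities from it.
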